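# Pointwise bias–variance trade-off of nonnegative density estimators in the interior and on the boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how small the variance of a nonnegative density estimator can be when its bias must not exceed a small number $b$. The density is estimated at a fixed point of $[0,\infty)^d$. Bias and variance are measured in the worst case over a Hölder ball of smoothness $\beta$ and sufficiently large radius, whose members are not bounded away from zero. The result covers every $\beta$, every $d$, and both interior and boundary points, except for values of $b$ within logarithmic factors of one threshold. The lower bounds hold for all nonnegative estimators, and a multiplicative bias correction attains them.

The trade-off can be discontinuous: when $b$ crosses the threshold, the variance can jump by a power of the sample size $n$. On the half-line, bounded variance rules out a bias polynomially smaller than $n^{-3/2}$ at the boundary or $n^{-10/3}$ in the interior, however large $\beta$ is. For $d\ge6$, bounded variance rules out even a bias of order $n^{-1/2}$.

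## 1 Introduction

A density is nonnegative, and its estimate is usually expected to be nonnegative too, especially when it serves as a weight or as a likelihood. The simplest tools for reducing bias, namely higher order kernels and boundary kernels, do not respect this requirement. Much of the literature on density estimation tries to obtain small bias and small variance without giving it up.

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $[0,\infty)^d$, and consider $d=1$ first. Rosenblatt (1956) showed that no nonnegative estimator is unbiased for all continuous densities, and that nonnegative kernels lead to a mean squared error (MSE) of order $n^{-4/5}$. The gamma kernel estimator of Chen (2000) is nonnegative and consistent at the origin, but its MSE there has order $n^{-2/3}$; see also Zhang (2010). Ouimet (2026) proved that it is not minimax in $L^p$ when the smoothness exceeds two.

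Nonlinear methods can do better. Examples were given by Terrell and Scott (1980), Abramson (1982) and Jones et al. (1995). Supports with a boundary were treated by Jones and Foster (1996), Funke and Kawka (2015), Igarashi and Kakizawa (2015, 2020) and Pinkse and Schurter (2023).

Our starting point is the method of Fauzi and Maesono (2020), which has two steps. To lower the variance, they average the density of $Gamma(h^{-1/2},x\sqrt h+h)$ over the sample, and obtain a statistic $A_h(x)$ with bias $O(\sqrt h)$. They then lower the bias by a multiplicative correction, using

$$[A_h(x)]^2[A_{4h}(x)]^{-1}. \tag{1}$$

The leading bias term of (1) has order $h$, but it contains the factor $1/f(x)$. This factor matters. For $f(y)=ye^{-y}$ we have $E[A_h(0)]=\sqrt h\,(1+h)^{-1-1/\sqrt h}$, so the Cauchy–Schwarz inequality gives

$$E\left[\frac{A_h^2(0)}{A_{4h}(0)}\right]-f(0)\ge\frac{\{E[A_h(0)]\}^2}{E[A_{4h}(0)]}\sim\frac{\sqrt h}{2}.$$

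It is natural to ask whether a better correction could remove every such defect. In other words, how far can bias and variance be reduced together by any nonnegative estimator? The existing theory stops short of this question in two ways:

- Results on the MSE do not detect the constraint, because taking the positive part never increases the MSE (see Glad et al. 2003 for related corrections). The positive part can increase the bias, however, and bias is what matters when estimators are undersmoothed or averaged.
- The bias–variance lower bounds of Low (1995) and Derumigny and Schmidt-Hieber (2023) do not use the sign of the estimator. Jacob and Thiery (2015) do use it, but they study the existence of exactly unbiased estimators.

In this article we answer the question for Hölder balls and a fixed point, up to logarithmic factors and outside a window of logarithmic width in the bias. The optimal worst-case variance is described by three terms. One is classical, and two are caused by nonnegativity. The two-step strategy behind (1) attains all three, provided that the smoothing depends on an estimate of $f(x)$. Section 2 states the results, Section 3 compares the resulting rates, and the proofs are given in the appendices.

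## 2 Formulation of the optimal trade-off

We work under the following assumptions.

**A1.** The density belongs to the class $\mathcal F$ of all densities on $[0,\infty)^d$ whose partial derivatives of orders $0,\dots,p$ are bounded by $L$, and whose derivatives of order $p$ are Hölder continuous with exponent $\beta-p$ and constant $L$. Here $\beta>0$, $p=\lceil\beta\rceil-1$, and $L\ge L_0(\beta,d,x)$ is sufficiently large.

**A2.** The point $x\in[0,\infty)^d$ is fixed, and exactly $j$ of its coordinates are zero.

**A3.** We have $n\ge1$ and $0<b\le b_0$, where $b_0=b_0(\beta,L,d,x)$ is sufficiently small.

Thus $j=0$ is the interior and $j=d$ is the corner. Positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $(\beta,L,d,x)$. We write $\ell=\log(n/b)$, which is large by A3.

Our object of study is

$$V_+(n,b)=\inf\Big\{\sup_{f\in\mathcal F}Var_f(T):\ T\ge0,\ \sup_{f\in\mathcal F}|E_f(T)-f(x)|\le b\Big\}, \tag{2}$$

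where $T$ ranges over all measurable functions of the sample. Let $V(n,b)$ be the same quantity without the condition $T\ge0$.

The answer depends on how sharply a member of $\mathcal F$ can vanish at $x$. Put $\kappa_i=\min(\beta,1)$ if $x_i=0$, and $\kappa_i=\min(\beta,2)$ otherwise. Define

$$\kappa=\min_i\kappa_i,\qquad \nu=\sum_{i=1}^d\frac1{\kappa_i},\qquad
\tau=\begin{cases}2/3,& d=1,\ j=0,\ \beta>2,\\[1mm] \dfrac{\beta}{2\beta+d-\kappa},&\text{otherwise.}\end{cases} \tag{3}$$

We call the first line in the definition of $\tau$ the *exceptional case*. When $\beta\ge2$, we simply have $\nu=(d+j)/2$. The three rates are

$$V_1=\frac1{nb^{d/\beta}},\qquad V_2=\frac1{n^{1+\tau}b^{\nu}},\qquad V_3=V_1^{\,\beta(1+\nu)/(\beta+d)}. \tag{4}$$

We begin with situations in which nonnegativity costs nothing.

**Theorem 2.1** *Under A1–A3, $V(n,b)\asymp V_1$. Moreover, $V_+(n,b)\asymp V_1$ if $\beta=\kappa$, or if $b\ge Cn^{-\tau}$.*

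**Remark 2.2** The first statement is the density version of results of Low (1995) and Derumigny and Schmidt-Hieber (2023) for Gaussian white noise, and we include it as a benchmark. The condition $\beta=\kappa$ describes the range in which nonnegative kernels suffice. The remaining case $\beta>\kappa$ means $\beta>1$ on the boundary and $\beta>2$ in the interior.

Our first main result concerns this remaining case.

**Theorem 2.3** *Assume A1–A3 and $\beta>\kappa$. Then*

$$V_+(n,b)\ge c\,(V_1+V_3). \tag{5}$$

*If in addition $b\le n^{-\tau}\ell^{-2\nu-5}$, then*

$$V_+(n,b)\ge c\,\ell^{-4\nu-7}\,V_2. \tag{6}$$

**Remark 2.4** The term $V_3$ arises because one observation can lower the mean of a nonnegative estimator by no more than that mean. The term $V_2$ arises because the values $f(x)=0$ and $f(x)\approx n^{-\tau}$ cannot be told apart. A nonnegative estimator that is almost unbiased for both must collect its mean on a rare event. Theorem 2.3 remains true if $\mathcal F$ is restricted to strictly positive densities, so the usual assumption $f(x)>0$ does not remove the obstruction.

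Next, we construct an estimator that attains these bounds. For the constructions we assume that the nonzero coordinates of $x$ are at least $1$. A dilation achieves this and changes only the constants. For $0<\eta\le1$, let

$$Q_\eta=\{y:\ 0\le y_i\le\eta^{1/\kappa_i}\text{ if }x_i=0,\ \ |y_i|\le\eta^{1/\kappa_i}\text{ otherwise}\}.$$

We use two kinds of statistics, each computed from a block of $N$ observations, with a scale $0<s\le1$.

The first, $H_{s,\eta}$, is the proportion of the block that falls in $x+sQ_\eta$, divided by the volume of this box. It is nonnegative, and the volume has order $s^d\eta^\nu$.

The second is a signed kernel statistic. Let $\Lambda$ be a linear functional on the polynomials of degree at most $p$. Let $K_\Lambda$ be the polynomial in this space with $\int_{Q_1}K_\Lambda P=\Lambda P$ for all $P$, set to zero outside $Q_1$. Define

$$B(\Lambda,s)=\frac1{Ns^d}\sum_iK_\Lambda\Big(\frac{X_i-x}{s}\Big). \tag{7}$$

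With $\Lambda_0P=P(0)$, this is a usual higher order kernel estimator.

Now let $\beta>\kappa$, $n>\ell^4$ and $b\le t_1$, where $t_1=n^{-\beta/(2\beta+d-\kappa)}$. Put $n_*=n/\ell^4$ and $t_*=\max(n_*^{-\tau},b)$. Let $w_0=t_*^{1/2}$ in the exceptional case and $w_0=t_*^{1/\beta}$ otherwise, and let

$$w_1=\max\{b^{1/\beta},\,n_*^{-1/d}\},\qquad s_1=\max\Big\{b^{1/\beta},\ (b/n_*)^{1/(\beta+d)},\ n_*^{-\beta/\{d(\beta-\kappa)\}}\Big\}. \tag{8}$$

Take three blocks of size $\lfloor n/4\rfloor$ and $J=\lceil\ell^2\rceil$ small blocks of size $\lfloor n/(4J)\rfloor$, all disjoint. Let $C_1\ge L$ be a large constant, and write $[u]_\alpha^{\alpha'}$ for $u$ clipped to the interval $[\alpha,\alpha']$.

1. From the first block, compute $\widehat\theta=[B(\Lambda_0,w_0)]_0^L$ and $\theta=\widehat\theta/C_1$.
2. If $\theta<t_*$, let $\widetilde f(x)=H_{1,b}$, computed from the second block.
3. Otherwise, write $\theta=t_*^z$ with $0\le z\le1$, and set
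$$s=s_1^{1-z},\qquad w=w_0^zw_1^{1-z},\qquad\eta=bs^{-\beta}. \tag{9}$$
Let $\Lambda_1P$ be $P(0)$ minus the average of $P$ over $Q_\eta$, and let $\Lambda_2P$ be the average of $P$ over $(s/w)Q_\eta$. Compute $H=H_{s,\eta}$ from the second block, $D=B(\Lambda_1,s)$ from the third, and $M_k=B(\Lambda_2,w)$ from the $k$th small block. With $Y_k=[1-M_k/\widehat\theta\,]_{-1/2}^{1/2}$, define
$$R=\frac1{\widehat\theta}\Big(1+\sum_{k=1}^JY_1\cdots Y_k\Big),\qquad \widetilde f(x)=H\cdot[1+RD]_0^2. \tag{10}$$

In Step 3, the box is larger than $Q_b$, so $H$ has a reduced variance and an increased bias. The statistic $D$ estimates $f(x)-E(H)$, and $R$ estimates $1/E(H)$. The multiplier in (10) therefore removes the extra bias and preserves the sign.

**Theorem 2.5** *Assume A1–A3 and $\beta>\kappa$. If $n>\ell^4$ and $b\le t_1$, then for every $f\in\mathcal F$,*

$$|Bias[\widetilde f(x)]|\le Cb,\qquad Var[\widetilde f(x)]\le CV_1+\ell^C(V_2+V_3). \tag{11}$$

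*Furthermore, for all $n$ and $b$ allowed by A3,*

$$V_+(n,b)\le CV_1+\ell^C(V_2+V_3). \tag{12}$$

**Remark 2.6** Multiplicative correction goes back to Terrell and Scott (1980) and Jones et al. (1995), and the order of the two steps follows Fauzi and Maesono (2020). The geometric series for a reciprocal is a known Monte Carlo device (Booth 2007). Step 1 relies on the fact that small density values can be estimated more accurately, which Patschkowski and Rohde (2016) studied for $\beta\le2$. Our estimator uses $\beta$ and $L$. Its purpose is to show that the bounds are attainable.

Together, the three theorems give the exponent of the trade-off.

**Corollary 2.7** *Assume A1, A2 and $\beta>\kappa$. For fixed $a>0$ with $a\ne\tau$, we have $V_+(n,n^{-a})=n^{v(a)+o(1)}$ as $n\to\infty$, where*

$$v(a)=\begin{cases}\dfrac{da}\beta-1,&a<\tau,\\[3mm]
\max\Big\{\dfrac{da}\beta-1,\ \ \nu a-1-\tau,\ \ \dfrac{(1+\nu)(da-\beta)}{\beta+d}\Big\},&a>\tau.\end{cases} \tag{13}$$

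*The function $v$ jumps at $\tau$ if and only if $\nu>1+d/\beta$.*

In the interior, the jump occurs when $(d-2)(\beta-2)>4$. At the corner, it occurs when $(d-1)(\beta-1)>1$. None of the three terms in (13) is redundant. For example, the third is the largest when $d=1$, $j=0$, $\beta=3$ and $3<a<13/3$.

## 3 Comparison of convergence rates

Since the results concern worst cases over all estimators, we compare exact exponents instead of simulated errors. Throughout this section we assume A1, A2 and $\beta>\kappa$. Two numbers summarize (13):

$$a_*=\min\Big\{\frac\beta d,\ \max\Big(\tau,\frac{\tau}{\nu-d/\beta}\Big)\Big\},\qquad a^*=\min\Big\{\frac\beta d,\ \max\Big(\tau,\frac{1+\tau}\nu\Big)\Big\}. \tag{14}$$

For a bias bound $n^{-a}$, nonnegativity costs at most a constant factor in variance if $a<a_*$, and it costs a power of $n$ if $a>a_*$. The optimal nonnegative variance tends to zero if $a<a^*$, and to infinity if $a>a^*$. For signed estimators, the latter threshold is $\beta/d$.

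On the half-line, $a^*=\min(\beta,3/2)$ at the boundary and $a^*=\min(\beta,10/3)$ in the interior. Hence additional smoothness eventually stops helping.

Table 1 lists the exponents for $\beta=4$, the smoothness for which (1) is designed. It also shows $a_0=\beta/(2\beta+d)$, the bias exponent that minimizes the worst-case MSE.

**Table 1** Exponents of the trade-off when $\beta=4$

| $d$ | $j$ | $a_0$ | $\tau$ | $v(\tau-)$ | $v(\tau+)$ | $a_*$ | $a^*$ | $\beta/d$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 0 | 4/9 | 2/3 | −5/6 | −5/6 | 8/3 | 10/3 | 4 |
| 1 | 1 | 4/9 | 1/2 | −7/8 | −7/8 | 2/3 | 3/2 | 4 |
| 2 | 0 | 2/5 | 1/2 | −3/4 | −3/4 | 1 | 3/2 | 2 |
| 2 | 2 | 2/5 | 4/9 | −7/9 | −5/9 | 4/9 | 13/18 | 2 |
| 4 | 4 | 1/3 | 4/11 | −7/11 | 1/11 | 4/11 | 4/11 | 1 |
| 6 | 0 | 2/7 | 1/3 | −1/2 | −1/3 | 1/3 | 4/9 | 2/3 |
| 12 | 0 | 1/5 | 2/9 | −1/3 | 1/9 | 2/9 | 2/9 | 1/3 |

The jump can lie close to the usual operating point. At the corner in dimension four, the MSE-optimal bias is $n^{-1/3}$. When the bias exponent passes $4/11$, the variance exponent moves from $-7/11$ to $1/11$. A slight undersmoothing thus makes the worst-case variance of every nonnegative estimator diverge.

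Classical sufficient conditions for two-step semiparametric estimation require a first-step bias $o(n^{-1/2})$ and a first-step variance $o(n^{-1/2})$ (Newey and McFadden 1994, Section 8). The next result shows when their pointwise versions are compatible with nonnegativity.

**Corollary 3.1** *Let $\beta>2$. There are nonnegative estimators that have, uniformly over $\mathcal F$,*

1. *bias $o(n^{-1/2})$ and variance $o(1)$ if and only if $\beta>d/2$ and $d+j\le5$;*
2. *bias $o(n^{-1/2})$ and variance $o(n^{-1/2})$ if and only if $\beta>d$ and $d+j\le3$.*

*If $d+j\ge6$, a uniform bias bound $O(n^{-1/2})$ already forces the worst-case variance to diverge.*

For signed estimators, the conditions on $\beta$ suffice in every dimension. The corollary concerns these first-step conditions only, and it does not exclude other ways of estimating a functional efficiently.

The trade-off also determines when averaging works. Suppose that $N$ observations are divided into $\lfloor N/n\rfloor$ groups of size $n=\lfloor N^\alpha\rfloor$, where $0<\alpha\le1$. The same nonnegative estimator is computed in each group, and the results are averaged.

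**Corollary 3.2** *If $\alpha>a_0/a_*$, some such average has worst-case MSE of the minimax order $N^{-2\beta/(2\beta+d)}$. If $\alpha<a_0/a_*$, every such average misses this order by a power of $N$.*

For $d=1$ and $\beta=4$, the critical group size for the rate $N^{-8/9}$ is $N^{1/6}$ in the interior and $N^{2/3}$ at the boundary.

## 4 Conclusion

We obtained the worst-case pointwise bias–variance trade-off of nonnegative density estimators over Hölder balls on $[0,\infty)^d$, up to logarithmic factors and away from the threshold $b=n^{-\tau}$. Nonnegativity is free at the MSE-optimal bias. For smaller biases it can have a polynomial price, which may appear abruptly. A multiplicative correction with level-dependent smoothing attains the optimal exponents. The exact logarithmic factors, the shape of the transition near $n^{-\tau}$, and the corresponding problem for integrated bias and variance are not settled here.

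## Preliminary facts

In all proofs we translate the coordinates so that $x=0$.

**Exponents.** Let $\beta>\kappa$, so that $\kappa\in\{1,2\}$ and $\beta\nu-d=\sum_i(\beta/\kappa_i-1)>0$. Outside the exceptional case, $\beta\nu-d\ge\beta-\kappa$. Indeed, one summand equals $\beta-1$ if $\kappa=1$, and there are $d\ge2$ summands equal to $\beta/2-1$ if $\kappa=2$. It follows that

$$1+\frac d\beta\le\frac1\tau\le1+\nu,\qquad \frac{\beta(\beta\nu-d)}{d(\beta-\kappa)}\ge\tau. \tag{15}$$

In the exceptional case, (15) follows directly from $\nu=1/2$ and $\beta>2$.

**Local bounds.** Let $f\in\mathcal F$, and let $P_f$ be its Taylor polynomial of degree $p$ at $0$. Then $|f(y)-P_f(y)|\le C|y|^\beta$. Expand $f$ to order $\min(p,1)$ and note that the linear terms in the interior coordinates average to zero over $sQ_\eta$. This gives

$$|E(H_{s,\eta})-f(0)|\le C\eta s^\kappa,\qquad Var(H_{s,\eta})\le\frac{C\,E(H_{s,\eta})}{Ns^d\eta^\nu}. \tag{16}$$

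We also have $f(y)\le2f(0)+C|y|^\kappa$ on $Q_1$. For $\kappa\le1$, this follows from Hölder continuity. For $\kappa>1$, the point is interior, and $f(y)\le f(y)+f(-y)\le2f(0)+C|y|^\kappa$.

Fix a norm on the finite-dimensional space of functionals $\Lambda$. Then $|K_\Lambda|\le C\|\Lambda\|$, and hence

$$E[B(\Lambda,s)]=\Lambda\{P_f(s\,\cdot)\}+O(\|\Lambda\|s^\beta),\qquad Var[B(\Lambda,s)]\le C\|\Lambda\|^2\,\frac{f(0)+s^\kappa}{Ns^d}. \tag{17}$$

Each observation contributes at most $C\|\Lambda\|/(Ns^d)$ to (7) in absolute value.

**Test densities.** Put $\rho(y)=\sum_i|y_i|^{\kappa_i}$. The set $\{\rho\le z\}$ has volume at most $Cz^\nu$. Let $f_+$ be the product of standard exponential densities in the original coordinates, and let $f_0$ be the density proportional to $\rho f_+$. Both have finite Hölder norm in the sense of A1, and we take $L_0$ to be four times the larger norm.

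Finally, let $\psi$ be a smooth function supported in $[-1,1]^d$, with $0\le\psi\le\psi(0)=1$. The constant $c_0\le1$ below is so small that every perturbation $g$ has Hölder norm at most $L/4$.

## Proof of Theorem 2.1

**Lower bound.** We first derive an inequality that will be used twice. Let $T$ have worst-case bias at most $b$ and worst-case variance $W<\infty$. Let $s$ be small, and let $g$ be supported in $[-s,s]^d$, with Hölder norm at most $L/4$ and

$$|g|\le Cs^\beta,\qquad \sup g=g(0)=8b.$$

Put $\gamma=\int g$ and $q_z=(f_++zg)/(1+z\gamma)$ for $0\le z\le1$. Since $s$ is small, $|g|\le f_+/2$ and $q_z\in\mathcal F$. Since $\gamma\le Cs^dg(0)$,

$$q_1(0)-q_0(0)=\frac{g(0)-\gamma f_+(0)}{1+\gamma}\ge4b.$$

Thus $e(z)=E_{q_z}(T)$ satisfies $e(1)-e(0)\ge2b$. The function $e$ is a polynomial divided by $(1+z\gamma)^n$, so $e'(z)\ge2b$ for some $z$. For this $z$, define

$$G(y)=\sum_{i=1}^n\{E_{q_z}(T\mid X_i=y)-e(z)\}.$$

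Because $\partial_zq_z=(g-\gamma q_z)/(1+z\gamma)$, we have $e'(z)=(1+z\gamma)^{-1}\int Gg$. Hence $\int Gg\ge b$.

The centered conditional expectations given $X_1,\dots,X_n$ separately are orthogonal projections of $T$ onto orthogonal subspaces. Their variances therefore sum to at most $W$, and $\int G^2q_z\le nW$. Also, $q_z\ge c$ on the support of $g$. Applying the Cauchy–Schwarz inequality on $\{g>0\}$, and writing $G_-$ and $g_-$ for negative parts, we get

$$b\le Cb\,\big(nW\operatorname{vol}\{g>0\}\big)^{1/2}+\int G_-\,g_-. \tag{18}$$

Take $g(y)=c_0s^\beta\psi(y/s)$ with $c_0s^\beta=8b$. Then $g_-=0$, and (18) gives $W\ge c/(ns^d)\asymp V_1$.

**Upper bounds.** It is enough to obtain bias $O(b)$, since $b$ can afterwards be replaced by $b/C$. With $s=b^{1/\beta}$, the statistic $B=B(\Lambda_0,s)$ has bias $O(b)$ and variance $\sigma^2=O(V_1)$ by (17). This proves $V\asymp V_1$. If $\beta=\kappa$, then $\nu=d/\beta$, and the nonnegative statistic $H_{1,b}$ has the same properties by (16).

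Next, let $b\ge t_1$ and $t=f(0)$. Then $ns^db\ge ns^{d-\kappa}b^2\ge1$, so (17) gives $\sigma^2\le C(tb+b^2)$. Put $Z=B-E(B)$. Since $(t+Z)_-\le\min\{|Z|,Z^2/(4t)\}$, we have

$$E(B_-)\le Cb+\min\{\sigma,\sigma^2/(4t)\}\le Cb.$$

Here the first entry of the minimum is used when $t\le b$, and the second when $t>b$. Taking the positive part does not increase the variance. Hence

$$\max(B,0)\ \text{ has bias }O(b)\text{ and variance }O(V_1)\text{ whenever }b\ge t_1. \tag{19}$$

Outside the exceptional case, $t_1=n^{-\tau}$ and we are done. In the exceptional case we use (12), whose proof needs only (19) from this appendix. For $b\ge n^{-2/3}$, we have $V_2\le n^{-1/3}V_1$, $V_1\le n^{-2/3}$ and $\ell\le2\log n$. Since $V_3$ is a power of $V_1$ with exponent larger than one, the right side of (12) is $O(V_1)$. ∎

## Proof of Theorem 2.3

Let $T\ge0$ have worst-case bias at most $b$ and worst-case variance $W<\infty$.

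**Proof of (5).** We already know that $W\ge cV_1$. For a large constant $C_2$, define $s$ and $\eta$ by

$$\eta=C_2ns^d,\qquad c_0\eta s^\beta=8b.$$

Then $\eta\asymp V_1^{-\beta/(\beta+d)}$. If $\eta>1$, then $V_1\le C$, so $V_3\le CV_1$ and there is nothing more to prove. If $\eta\le1$, we apply (18) to

$$g(y)=c_0s^\beta\{\eta-\rho(y/s)\}\psi(y/s).$$

Here $\operatorname{vol}\{g>0\}\le Cs^d\eta^\nu$ and $\int g_-\le Cs^{\beta+d}$. Since $T\ge0$, we have $G\ge-ne(z)\ge-(L+1)n$. Consequently,

$$\int G_-\,g_-\le Cns^{\beta+d}\le Cb/C_2\le b/2$$

for large $C_2$. Now (18) gives $W\ge c/(ns^d\eta^\nu)\asymp\eta^{-1-\nu}\asymp V_3$.

**Proof of (6).** Put $t=n^{-\tau}\ell^{-2\nu-4}$ and $r=t^{1/\beta}$. By assumption, $b\le t/\ell$. By (15),

$$nt^{1+\nu}\le nt^{1/\tau}\le\ell^{-2\nu-4}. \tag{20}$$

Let $g(y)=c_0t\psi(y/r)$, $\gamma=\int g$ and $f_*=(f_0+g)/(1+\gamma)\in\mathcal F$. With $u=g/f_0$, which satisfies $0\le u\le Ct/\rho$, the likelihood ratio of $f_*$ to $f_0$ is

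$$\mathcal L=(1+\gamma)^{-n}\prod_{i=1}^n\{1+u(X_i)\}.$$

*Step 1: reduction to a tail probability.* This step is a two-point argument in the spirit of Brown and Low (1996). The bias bound gives $E_0(T)\le b$ and $c_0t/4\le E_*(T)\le2c_0t$. Set $\lambda=c_0t/(8b)$, so that $c\ell\le\lambda\le e^\ell$. Since $T\ge0$,

$$E_*(T\,1\{\mathcal L\le\lambda\})\le\lambda E_0(T)\le c_0t/8.$$

Hence $E_*(T\,1\{\mathcal L>\lambda\})\ge c_0t/8$. By the Cauchy–Schwarz inequality,

$$W\ge\frac{ct^2}{P_*(\mathcal L>\lambda)}-Ct^2. \tag{21}$$

Let $\varepsilon=\ell^{-2}$ and write $\mathcal L=\mathcal L_1\mathcal L_2$, where $\mathcal L_2$ is the product of the factors $1+u(X_i)$ with $u(X_i)>\varepsilon$.

*Step 2: the factor $\mathcal L_1$.* Put $\bar u=u\,1\{u\le\varepsilon\}$ and $\chi=\int\bar ug$. Since $\bar u\le Ct/(t+\rho)$,

$$\chi\le Ct^2\int_{[-r,r]^d}\frac{dy}{t+\rho(y)}\le C\ell\,t^{1/\tau}.$$

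To verify the last inequality when $\kappa=1$, keep only one boundary coordinate in $\rho$. The integral is then at most $Cr^{d-1}\log(1+1/t)$. When $\kappa=2$, we have $\rho(y)=|y|^2$. The integral is then $O(r^{d-2})$ for $d\ge3$, $O(\ell)$ for $d=2$, and $O(t^{-1/2})$ for $d=1$.

By (20), $n\chi\le\varepsilon$. Furthermore,

$$E_*[\bar u(X_1)]\le\frac\gamma{1+\gamma}+\chi\le\log(1+\gamma)+\chi,\qquad E_*[\bar u^2(X_1)]\le2\chi.$$

Thus $\log\mathcal L_1\le\varepsilon+\sum_i\{\bar u(X_i)-E_*\bar u(X_i)\}$. The summands are bounded by $\varepsilon$, and their total variance is at most $2\varepsilon$. Bernstein's inequality gives

$$P_*(\mathcal L_1>e^2)\le e^{-\ell^2/5}. \tag{22}$$

*Step 3: the factor $\mathcal L_2$.* Let $\alpha=\nu-1/\ell$. On $\{u>\varepsilon\}$, we have $1+u\le2\ell^2u$ and $\rho\le C\ell^2t$. The volume bound for $\{\rho\le z\}$ implies $\int_{\{\rho\le z\}}\rho^{-\alpha}\le C\ell z^{\nu-\alpha}$. Therefore

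$$I:=\int_{\{u>\varepsilon\}}(1+u)^\alpha f_*\le C\ell^{2\nu+2}\,t^{1+\alpha}\int_{\{\rho\le C\ell^2t\}}\rho^{-\alpha}\le C\ell^{2\nu+3}t^{1+\nu}.$$

By (20), $nI\le1$. Hence $E_*(\mathcal L_2^\alpha-1)\le(1+I)^n-1\le2nI$. The variable $\mathcal L_2^\alpha-1$ is nonnegative, $\lambda$ is large, and $\lambda^{1/\ell}\le e$. Markov's inequality therefore yields

$$P_*(\mathcal L_2>\lambda e^{-2})\le CnI\lambda^{-\nu}\le C\ell^{2\nu+3}\,ntb^\nu. \tag{23}$$

*Step 4: conclusion.* Since $ntb^\nu\ge b^{1+\nu}\ge e^{-(1+\nu)\ell}$, the bound (22) is smaller than the right side of (23). By (20), that right side is at most $C/\ell$, so the second term of (21) is at most half of the first. We obtain

$$W\ge\frac{ct}{\ell^{2\nu+3}nb^\nu}=c\,\ell^{-4\nu-7}V_2.$$

For the claim in Remark 2.4, note that $f_0$ is the only density used above that has a zero, and that we needed only $E_0(T)\le b$. Apply the bias bound to the strictly positive density $(1-\delta)f_0+\delta f_+$. Since $T\ge0$, this gives $(1-\delta)^nE_0(T)\le\delta f_+(0)+b$, and we let $\delta\to0$. ∎

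## Proof of Theorem 2.5

Fix $f\in\mathcal F$ and write $t=f(0)$. We call a quantity *negligible* if it is bounded by $e^{C\ell-c\ell^2}$. Such a quantity is $O(\min\{b,V_1\})$, and it stays negligible after multiplication by a fixed power of $n/b$. The assumption $b\le t_1$ implies

$$b^2\le V_1,\qquad \ell\le C\log(1/b). \tag{24}$$

*Step 1: the tuning parameters.* We claim that, for every $\theta\in[t_*,1]$, the parameters (9) satisfy $s,w,\eta\le1$ and

$$\eta s^\kappa\le\theta,\qquad w^\beta\le\theta,\qquad s\eta^{1/\kappa_i}\le w\ \text{ for all }i,\qquad \eta s^\kappa w^\beta\le b\theta, \tag{25}$$

$$1\le n_*\theta w^d,\qquad1\le n_*\theta^2w^{d-\kappa},\qquad\eta\le n_*\theta s^d,\qquad\eta^2\le n_*\theta^2s^{d-\kappa}. \tag{26}$$

The logarithm of each side is affine in $z$, so it suffices to check the two endpoints.

At $\theta=t_*$, we have $s=1$, $\eta=b\le t_*$ and $w=w_0$. Then (25) follows from $t_*^{1/\kappa_i}\le w_0\le t_*^{1/\beta}$. The first two inequalities in (26) follow from $n_*t_*^{1/\tau}\ge1$ and (15). The last two follow from $n_*\ge1$.

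At $\theta=1$, we have $s=s_1$ and $w=w_1$. Since $s_1\ge b^{1/\beta}$, we get $\eta\le1$ and $s\eta^{1/\kappa_i}\le s\eta^{1/\beta}=b^{1/\beta}\le w$. The last inequality in (25) reads $s_1^{\beta-\kappa}\ge\max(b,n_*^{-\beta/d})$, and it holds by the first and third entries defining $s_1$. The first and third inequalities in (26) say that $w_1\ge n_*^{-1/d}$ and $s_1^{\beta+d}\ge b/n_*$, and they imply the other two. This proves the claim.

*Step 2: the pilot estimate.* By (17) and Step 1 at $\theta=t_*$, the statistic $B(\Lambda_0,w_0)$ has bias $O(t_*)$ and variance $O(\ell^{-4}(tt_*+t_*^2))$. Its summands are $O(\ell^{-4}t_*)$. By Bernstein's inequality, the event

$$|\widehat\theta-t|\le t/100+Ct_* \tag{27}$$

fails with negligible probability. The constant in (27) does not depend on $C_1$.

We always have $0\le\widetilde f(x)\le Cb^{-\nu}$, because $s^d\eta^\nu\ge b^\nu$. Hence the failure of (27) contributes negligibly to the first two moments. In Steps 3–5 we condition on the first block and assume (27).

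*Step 3: the case $\theta<t_*$.* Here $t=O(t_*)$. By (16), the conditional bias is $O(b)$ and the conditional variance is $O(t_*/(nb^\nu))$.

*Step 4: the bias when $\theta\ge t_*$.* The average of a nonconstant monomial over $Q_\eta$ is zero if an interior coordinate has an odd exponent. Otherwise, some coordinate $i$ has exponent at least $\kappa_i$, and the average is at most $\eta$. Thus $\|\Lambda_1\|\le C\eta$. By (25), $(s/w)Q_\eta\subset Q_1$, so $\|\Lambda_2\|\le C$.

Let $m=E(H)$ and $\mu=E(M_k)$. On $sQ_\eta$, the Taylor remainder of $f$ is both $O(\eta s^\beta)=O(b)$ and $O(w^\beta)$. Hence (16) and (17) give

$$m=t+O(\eta s^\kappa),\qquad E(D)=t-m+O(b)=O(\eta s^\kappa),\qquad\mu=m+O(w^\beta). \tag{28}$$

By (25), all the error terms here are $O(\theta)=O(\widehat\theta/C_1)$, with constants free of $C_1$. Using also (27), we fix $C_1$ so large that $|t-\widehat\theta|$, $|m-\widehat\theta|$, $|\mu-\widehat\theta|$ and $|E(D)|$ are at most $\widehat\theta/10$.

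By (17) and (26), each of $D,M_1,\dots,M_J$ has variance $O(\ell^{-2}\widehat\theta^2)$ and summands $O(\ell^{-2}\widehat\theta)$. By Bernstein's inequality, all of them lie within $\widehat\theta/4$ of their means, except with negligible probability. On that event no $Y_k$ is clipped. Since $|R|\le2/\widehat\theta$, the multiplier in (10) is not clipped either.

On the complementary event, $|M_k|/\widehat\theta$ and $|RD|$ are $O(n)$ by (26). Clipping therefore changes the expectations negligibly, and $E(Y_k)=1-\mu/\widehat\theta$ up to a negligible term. The $Y_k$ are independent and $2^{-J}$ is negligible, so $E(R)=1/\mu$ up to a negligible term.

The statistics $H$, $R$ and $D$ are independent. By (28) and the last inequality in (25),

$$E[\widetilde f(x)]=m+\frac m\mu E(D)+O(b)=t+O(b)+O\Big(\frac{\eta s^\kappa w^\beta}\theta\Big)=t+O(b).$$

*Step 5: the variance when $\theta\ge t_*$.* We have

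$$|Y_1\cdots Y_k-(EY_1)^k|\le2^{1-k}\sum_{i\le k}|Y_i-EY_1|.$$

Since clipping does not increase variances, this gives $Var(R)\le16\,Var(M_1)/\widehat\theta^4$. By independence,

$$Var[\widetilde f(x)]\le4\,Var(H)+m^2\big\{E(R^2)Var(D)+[E(D)]^2Var(R)\big\}\le C(U_1+U_2+U_3),$$

where

$$U_1=\frac{\theta s^{\beta\nu-d}}{nb^\nu},\qquad U_2=\frac{\eta^2}{ns^d},\qquad U_3=\frac{\ell^2\eta^2s^{2\kappa}(\theta+w^\kappa)}{n\theta^2w^d}.$$

Because $\eta\le1$ and $s\ge b^{1/\beta}$, we have $U_2\le V_1$. The terms $U_1$ and $U_3$ are convex in $z$, so again only the endpoints matter.

At $\theta=t_*$, we have $U_1=t_*/(nb^\nu)$. Also, $U_3\le2b^2\le2V_1$ by (26) and (24).

At $\theta=1$, we have $\eta s^\kappa\le(\eta s^\beta)^{\kappa/\beta}=b^{\kappa/\beta}$. Thus $U_3\le2\ell^2b^{2\kappa/\beta}V_1\le CV_1$ by (24). The three entries defining $s_1$ give the following three values of $U_1$:

$$V_1,\qquad \ell^{4(\beta\nu-d)/(\beta+d)}V_3,\qquad \frac{n_*^{-\beta(\beta\nu-d)/\{d(\beta-\kappa)\}}}{nb^\nu}.$$

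By (15), the last value is at most $t_*/(nb^\nu)$.

*Step 6: conclusion.* Averaging over the first block, we find that the bias is $O(b)$ and that

$$E[\{\widetilde f(x)-t\}^2]\le Cb^2+CV_1+\ell^CV_3+\frac{Ct_*}{nb^\nu}.$$

If $t_*=n_*^{-\tau}$, the last term equals $C\ell^{4\tau}V_2$. Otherwise $t_*=b>n_*^{-\tau}$. This is possible only in the exceptional case, where the last term is $Cb^{1/2}/n\le CV_1$. Together with (24), this proves (11).

For (12), two cases remain. If $b>t_1$, we use (19). If $n\le\ell^4$, we use $H_{1,b}$, which has bias $O(b)$ and variance at most $C/(nb^\nu)\le C\ell^4V_2$. Replacing $b$ by $b/C$ completes the proof. ∎

## Proofs of the corollaries

**Corollary 2.7.** For $a<\tau$, use Theorem 2.1. For $a>\tau$, use Theorems 2.3 and 2.5. By (15), $\tau<\beta/d$, so the third entry of the maximum in (13) is below the first at $a=\tau$. A jump therefore occurs exactly when $\nu\tau-1-\tau>d\tau/\beta-1$.

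The statements about $a_*$ and $a^*$ follow by comparing the three entries. In particular, if $\tau\le a<a_*$, then $V_2$ and $V_3$ are smaller than $V_1$ by powers of $n$, and (12) gives $V_+\asymp V_1$. ∎

**Corollary 3.1.** If $b=o(n^{-1/2})$, then $V_1/n^{d/(2\beta)-1}\to\infty$. By Theorem 2.1, the conditions on $\beta$ are necessary.

Suppose that $d+j\ge4$. Then $d>\kappa$, so $\tau<1/2$. By (6), a bias bound $O(n^{-1/2})$ forces a variance of at least $n^{(d+j)/4-1-\tau-o(1)}$. The number $(d+j)/4-1-\tau$ exceeds $-1/2$, and it is positive when $d+j\ge6$. This proves necessity and the last assertion.

Conversely, $\beta>d/2$ implies $\tau>1/4$. At $a=1/2$, all three entries of the maximum in (13) are then negative under the conditions of part 1. They are all below $-1/2$ under the conditions of part 2. The same holds for $a$ slightly larger than $1/2$, and (12) gives the required estimators. ∎

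**Corollary 3.2.** Let the group estimator have worst-case bias $b$ and worst-case variance $W$. The worst-case MSE of the average has order $b^2+nW/N$. Put $a_1=a_0/\alpha$, so that $n^{-2a_1}\asymp n^{da_1/\beta}/N\asymp N^{-2a_0}$.

If $a_1<a_*$, we can take $b\le n^{-a_1}$ and $W=O(n^{da_1/\beta-1})$, which gives the minimax order.

If $a_1>a_*$, then $v$ is continuous at $a_1$ and $v(a_1)>da_1/\beta-1$. Choose $a\in(a_*,a_1)$ with $v(a)>da_1/\beta-1$. Either $b>n^{-a}$, or $W\ge n^{v(a)-o(1)}$. In both cases the MSE exceeds $N^{-2a_0}$ by a power of $N$. ∎

## References

Abramson, I. (1982). On bandwidth variation in kernel estimates—a square root law. *Annals of Statistics*, *10*, 1217–1223.

Booth, T. (2007). Unbiased Monte Carlo estimation of the reciprocal of an integral. *Nuclear Science and Engineering*, *156*, 403–407.

Brown, L., & Low, M. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, *24*, 2524–2535.

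Chen, S. (2000). Probability density function estimation using gamma kernels. *Annals of the Institute of Statistical Mathematics*, *52*, 471–480.

Derumigny, A., & Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Annals of Statistics*, *51*, 1510–1533.

Fauzi, R. R., & Maesono, Y. (2020). New type of gamma kernel density estimator. *Journal of the Korean Statistical Society*, *49*, 882–900.

Funke, B., & Kawka, R. (2015). Nonparametric density estimation for multivariate bounded data using two non-negative multiplicative bias correction methods. *Computational Statistics and Data Analysis*, *92*, 148–162.

Glad, I., Hjort, N., & Ushakov, N. (2003). Correction of density estimators that are not densities. *Scandinavian Journal of Statistics*, *30*, 415–427.

Igarashi, G., & Kakizawa, Y. (2015). Bias corrections for some asymmetric kernel estimators. *Journal of Statistical Planning and Inference*, *159*, 37–63.

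Igarashi, G., & Kakizawa, Y. (2020). Higher-order bias corrections for kernel type density estimators on the unit or semi-infinite interval. *Journal of Nonparametric Statistics*, *32*, 617–647.

Jacob, P., & Thiery, A. (2015). On nonnegative unbiased estimators. *Annals of Statistics*, *43*, 769–784.

Jones, M., & Foster, P. (1996). A simple nonnegative boundary correction method for kernel density estimation. *Statistica Sinica*, *6*, 1005–1013.

Jones, M., Linton, O., & Nielsen, J. (1995). A simple bias reduction method for density estimation. *Biometrika*, *82*, 327–338.

Low, M. (1995). Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics*, *23*, 824–835.

Newey, W., & McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics* (Vol. 4, pp. 2111–2245). Elsevier.

Ouimet, F. (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target. arXiv:2602.10103.

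Patschkowski, T., & Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. *Annals of Statistics*, *44*, 255–287.

Pinkse, J., & Schurter, K. (2023). Estimates of derivatives of (log) densities and related objects. *Econometric Theory*, *39*, 321–356.

Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *Annals of Mathematical Statistics*, *27*, 832–837.

Terrell, G., & Scott, D. (1980). On improving convergence rates for nonnegative kernel density estimators. *Annals of Statistics*, *8*, 1160–1163.

Zhang, S. (2010). A note on the performance of the gamma kernel estimators at the boundary. *Statistics and Probability Letters*, *80*, 548–557.
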